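# Truncated Heavy-tailed SGD in High Dimension: From Width to Expected Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient clipping makes SGD with heavy-tailed noise favor wide minima, because the exit time from a basin is a power of the learning rate $\eta$ whose exponent counts the clipped jumps needed to reach the boundary. This theory keeps the dimension $d$ fixed. We show that its exponents change once $d$ is comparable to $\log(1/\eta)$, and we determine what replaces them. Above that scale, we prove an exponential limit law for the exit time from general non-convex basins, governed by the number of jumps needed in *typical* directions. For quadratic wells, and for symmetric convex wells under isotropic noise, this number is determined exactly by the expected sharpness used in deep learning experiments. In a class of multi-well valleys, SGD reaches the flattest minimum in polynomial time and stays there for longer than any polynomial, even if that minimum is the narrowest along the valley. For $d\sim\kappa\log(1/\eta)$ we compute the exit exponent of a quadratic well with arbitrary limiting spectrum.

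## 1 Introduction

The generalization of stochastic gradient descent (SGD) is commonly linked to its preference for flat minima. Heavy-tailed gradient noise is one proposed source of this preference (Şimşekli et al., 2019). Wang, Oh and Rhee (2022) discovered that clipping greatly strengthens it. If the noise has tail index $\alpha>1$ and each update is truncated at norm $b$, leaving a basin takes about $\eta^{-1-(\alpha-1)l^*}$ steps. Here $l^*$ is the least number of jumps that can cause an exit. For a convex well of inradius $r$, it equals $\lceil r/b\rceil$. Wang and Rhee (2023; 2025; 2026) extended this to a general metastability theory in every fixed dimension.

The theorems and the experiments of Wang et al. (2022) concern different quantities. The theorems rank minima by $l^*$, which depends on the easiest direction of escape. The experiments train networks with millions of parameters and report the *expected sharpness*, the mean change of the loss under a Gaussian perturbation. Their Appendix C notes that width and sharpness need not agree. We therefore ask: **which property of a minimum does truncated heavy-tailed SGD measure when the dimension is large?**

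The dimension matters for a simple reason. To travel a distance close to $kb$ in $k$ jumps, the jumps must be aligned, and this has probability $e^{-\Theta(d)}$. Typical jumps are nearly orthogonal and travel only $b\sqrt k$. One additional jump costs a factor of just $\eta^{\alpha-1}$. So when $d\gg\log(1/\eta)$, many typical jumps are more likely than a few aligned ones.

For isotropic noise and the well $\{\frac12x^\top Ax<\Delta\}$, the outcome is as follows.

| Dimension | Number of jumps in the exponent |
|---|---|
| fixed (known), or growing with $d\ll\log(1/\eta)$ | $\big\lceil\sqrt{2\Delta/(b^2\lambda_{\max}(A))}\big\rceil$ |
| $d\gg\log(1/\eta)$ | $\big\lceil 2\Delta/(b^2\operatorname{tr}(A)/d)\big\rceil$ |

The mean eigenvalue replaces the top one, and the square root disappears. In particular, the ranking of two minima can reverse.

Section 2 states the results and Section 3 works out examples. Appendices A and B discuss implications and earlier work. Appendices C–F contain the proofs.

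**Technical Contributions:** 1) We prove an exit law with an exact prefactor and no upper bound on the dimension. In place of regeneration arguments, we approximate the whole trajectory over a polynomial horizon, with dimension-free errors. 2) We evaluate the new jump number. The difficulty is that the gradient flow acts nonlinearly between jumps and could assist the escape. We exclude this by a convex-order comparison in convex wells, and by a monotonicity identity for the separatrix in valleys. 3) We solve the crossover regime, which shows that $\log(1/\eta)$ is the correct threshold.

## 2 Theoretical results

Let $\varphi_b$ be the Euclidean projection onto the closed ball $B_b$ of radius $b$ about the origin. We study
$$X_n=X_{n-1}+\varphi_b\big(-\eta\nabla f(X_{n-1})+\eta R_n\Theta_n\big),\qquad \sigma=\min\{n\ge0:X_n\notin\mathcal G\},$$
as $\eta\downarrow0$ along a sequence.

The dimension $d$, the loss $f$, the domain $\mathcal G$, the deterministic point $X_0$ and the law of $\Theta_n$ may all depend on $\eta$. The threshold $b$ and the law of $R_n$ do not. A *constant* is a quantity independent of $\eta$, and *whp* means with probability tending to one. We write $\Phi_t$ for the flow of $\dot x=-\nabla f(x)$.

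**Assumption 1.** The $R_n\ge0$ are iid, and $H(x)=\mathbb P(R_1>x)$ is regularly varying with index $-\alpha$, where $\alpha>1$. The directions are $\Theta_n=G_n/|G_n|$, where the $G_n\sim\mathcal N(0,\Sigma)$ are iid, independent of $(R_n)$, and $\operatorname{tr}\Sigma=1$.

This form mirrors the tail inflation of Wang et al. (2022), which multiplies a light-tailed vector by a Pareto scalar. We call $D=1/\|\Sigma\|$ the *effective dimension*. Isotropic noise has $\Sigma=I/d$ and $D=d$. We write $G$ and $\Theta$ for generic copies of $G_n$ and $\Theta_n$.

**Assumption 2.** $f\in C^2(\mathbb R^d)$. For each $\rho>0$, the quantities $|f|$, $|\nabla f|$ and $\|\nabla^2f\|$ are bounded on $B_\rho$ by a constant, and $\{f\le\rho\}$ lies in a ball $B_{\rho'}$ of constant radius.

**Assumption 3.** $\mathcal G=\{V<0\}$, where $V$ is bounded and Lipschitz on each $B_\rho$, with constant bounds. The norm $|X_0|$ is bounded, and $V(0),V(X_0)\le-c_0$ for a constant $c_0>0$. For all $\epsilon,\rho>0$ there are constants $T,\epsilon'>0$ such that every $x\in B_\rho$ with $V(x)\le-\epsilon$ satisfies
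$$V(\Phi_tx)\le-\epsilon'\quad\forall t\ge0,\qquad |\Phi_tx|\le\epsilon\quad\forall t\ge T.$$

Thus $0$ is an equilibrium that attracts $\mathcal G$ at a dimension-free rate away from the boundary. The domain may be a full attraction field, with saddles on its boundary.

Assumption 1 is in force throughout. In Sections 2.1–2.3 we also assume
$$D/\log(1/\eta)\to\infty.\tag{1}$$

### 2.1 First exit times

Take sizes $r\in[0,b]^k$, gaps $t=(t_2,\dots,t_k)\in[0,\infty)^{k-1}$ and vectors $\theta_1,\dots,\theta_k$. Define $h_k=h_k(r,t,\theta)$ by
$$h_1=r_1\theta_1,\qquad h_j=\Phi_{t_j}(h_{j-1})+r_j\theta_j .$$
The number $l^*$ is the least $k$ for which some choice of sizes, gaps and unit vectors gives $V(h_k)\ge0$. We average over the directions instead:
$$v_k(r,t)=\lim_{\eta\downarrow0}\mathbb E\,V\big(h_k(r,t,\Theta_1,\dots,\Theta_k)\big).$$
The expectations are bounded and equi-Lipschitz on compact sets of $(r,t)$. The limits therefore exist locally uniformly along a subsequence, and we work along one.

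**Definition 1.** The *typical jump number* is $l^\sharp=\min\{k\ge1:\sup v_k\ge0\}$, with $\min\emptyset=\infty$.

Let $\nu$ be the measure on $(0,b]$ with $\nu[r,b]=r^{-\alpha}$. It has an atom at $b$. Put
$$\mu_l=\nu^{\otimes l}\otimes\mathrm{Leb}_{[0,\infty)}^{\otimes(l-1)},\qquad \lambda_l(\eta)=\eta\big(H(1/\eta)/\eta\big)^l=\eta^{1+(\alpha-1)l+o(1)}.$$

**Theorem 1.** *Let Assumptions 1–3 and (1) hold.*

*(i) Suppose $l=l^\sharp<\infty$ and $\mu_l(v_l=0)=0$. Then $q=\mu_l(v_l>0)$ is finite, and*
$$\mathbb P\big(\lambda_l(\eta)\sigma>u\big)\to e^{-qu}\qquad\forall u>0 .$$
*Moreover, $q>0$ if $\sup v_l>0$.*

*(ii) If $l^\sharp=\infty$, then $\sigma>\eta^{-K}$ whp for every $K$.*

The null-set condition is the analogue of the boundary condition in the fixed-dimensional theory.

### 2.2 The typical jump number and expected sharpness

In any basin with a bounded Hessian, a high barrier and a small Hessian trace force a large jump number, however close the nearest boundary point may be.

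**Proposition 2.** *In the setting of Theorem 1, let $V$ be the signed distance to $\partial\mathcal G$, and let $\|\nabla^2f\|$ be bounded on $\mathbb R^d$ by a constant. Suppose $\operatorname{tr}(\Sigma\nabla^2f)\le s$ on $\mathbb R^d$ and $f\ge f(0)+\Delta$ on $\partial\mathcal G$, for constants $s,\Delta>0$. Then $l^\sharp\ge2\Delta/(b^2s)$.*

For convex wells we can be exact. Define the *expected sharpness at radius $\rho$* by
$$\mathcal S(\rho)=\mathbb E\,|f(\rho G)-f(0)|.$$
When $\Sigma=I/d$, this is the metric reported in Table 1 of Wang et al. (2022), with per-coordinate standard deviation $\rho/\sqrt d$.

**Theorem 3.** *Let $f$ be even, with $f(0)=0$ and $cI\preceq\nabla^2f\preceq MI$ for positive constants $c,M$. Suppose that $f$ is quadratic or that $\Sigma=I/d$. Let $X_0=0$ and $\mathcal G=\{f<\Delta\}$ for a constant $\Delta$. If (1) holds and the integer $l\ge1$ satisfies*
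$$\limsup_{\eta\downarrow0}\mathcal S(b\sqrt{l-1})<\Delta<\liminf_{\eta\downarrow0}\mathcal S(b\sqrt l),$$
*then $l^\sharp=l$, and $\lambda_l(\eta)\sigma$ is tight in $(0,\infty)$.*

So the exponent counts the jumps needed for the expected sharpness to reach the barrier. For $f=\frac12x^\top Ax$ with $\operatorname{tr}(A\Sigma)\to s$, this gives $l^\sharp=\lceil2\Delta/(b^2s)\rceil$ whenever the ratio is not an integer.

### 2.3 Elimination of sharp minima in a valley

We now place a one-dimensional multi-well landscape on the floor of a high-dimensional valley:
$$f(z,w)=g(z)+\tfrac12a(z)|w|^2,\qquad (z,w)\in\mathbb R\times\mathbb R^{d-1}.$$
The functions $g,a\in C^2(\mathbb R)$ are fixed and satisfy the following conditions.

- $g(z)\to\infty$ as $|z|\to\infty$. Its critical points are nondegenerate and are $m_1<s_1<\dots<s_{p-1}<m_p$, with $p\ge2$.
- $\inf a>0$, and $a'(s_j)\ne0$ for all $j$.

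The mean Hessian eigenvalue at $(m_i,0)$ tends to $a(m_i)$, so $a$ measures sharpness. Let $\Omega_i$ be the full attraction field of $(m_i,0)$, and define its *transverse radius* by
$$\rho_i=\sup\{|w|:(m_i,w)\in\Omega_i\}.$$
Say that $m_i$ *drains* if the valley becomes flatter all the way to an adjacent saddle. That is, $i<p$ and $a'<0$ on $[m_i,s_i]$, or $i>1$ and $a'>0$ on $[s_{i-1},m_i]$.

**Theorem 4.** *Assume (1). Let $X_0=(m_i,0)$, and let $\sigma_i$ be the exit time from $\Omega_i$.*

*(i) If $m_i$ drains, then $\rho_i<\infty$. If also $(\rho_i/b)^2\notin\mathbb N$, put $l_i=\lceil(\rho_i/b)^2\rceil$. Then $\lambda_{l_i}(\eta)\sigma_i$ converges in law to an exponential variable with rate in $(0,\infty)$.*

*(ii) If $m_i$ does not drain, then $\sigma_i>\eta^{-K}$ whp for every $K$.*

In fixed dimension with isotropic noise, every $\Omega_i$ can be left by finitely many jumps along the floor. In high dimension, only a fall in sharpness permits an exit in polynomial time. This leads to a global selection result.

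**Theorem 5.** *Assume (1), and suppose that $a'<0$ on $\mathbb R$ and $(\rho_j/b)^2\notin\mathbb N$ for $j<p$. Let $|X_0|$ be bounded. For all constants $K>\beta>1+(\alpha-1)\max_{j<p}l_j$,*
$$\mathbb P\big(X_n\in\Omega_p\ \text{ for all }\ \eta^{-\beta}\le n\le\eta^{-K}\big)\to1 .$$

The flattest minimum is selected whatever the widths and depths of the wells of $g$. No irreducibility condition is needed, and the other basins are not visited even once during the stated period.

### 2.4 The crossover at logarithmic dimension

Let $\Sigma=I/d$ and $f=\frac12x^\top Ax$ with $A\succeq cI$. Let $X_0=0$ and $\mathcal G=\{f<\Delta\}$, where $c,\Delta>0$ are constants. Suppose the top eigenvalue of $A$ tends to $\Lambda<\infty$, and the empirical spectral distribution tends weakly to $\pi$, with mean $\bar\Lambda$. Outliers are allowed, so $\Lambda$ need not lie in the support of $\pi$.

For $0\le y<k^2$ and $0\le s<\Lambda$, define
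$$I_k(y)=\begin{cases}0,&y\le k,\\[2pt]-\frac12\log\frac yk-\frac{k-1}2\log\frac{k^2-y}{k(k-1)},&y>k,\end{cases}$$
$$J(s)=\sup_{0\le\phi<1}\frac12\int\log\Big(1-\phi+\phi\,\frac{\Lambda-x}{\Lambda-s}\Big)\pi(dx).$$
The function $I_k$ is the cost of aligning $k$ jumps with one another. The function $J$ is the cost of pointing their sum in a sharp direction. For $0<\xi<k^2\Lambda$, put
$$\mathcal I_k(\xi)=\inf_{\xi/\Lambda<y<k^2}\{I_k(y)+J(\xi/y)\}.$$

**Theorem 6.** *Let $\xi=2\Delta/b^2$, suppose $\sqrt{\xi/\Lambda}\notin\mathbb N$, and put $l^*=\lceil\sqrt{\xi/\Lambda}\,\rceil$. If $d\to\infty$ and $d/\log(1/\eta)\to\kappa\in[0,\infty)$, then, in probability,*
$$\frac{\log\sigma}{\log(1/\eta)}\to\beta(\kappa):=1+\min_{k\ge l^*}\big\{(\alpha-1)k+\kappa\,\mathcal I_k(\xi)\big\}.$$

We have $\mathcal I_k(\xi)=0$ exactly when $k\bar\Lambda\ge\xi$. Hence $\beta$ is concave and piecewise linear. It starts at the fixed-dimensional value $1+(\alpha-1)l^*$ and reaches $1+(\alpha-1)\lceil\xi/\bar\Lambda\rceil$ at a finite $\kappa$. If these two values differ, then $\beta(\kappa)>\beta(0)$ for every $\kappa>0$.

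## 3 Examples

Take $\alpha=1.4$, the index injected in the experiments of Wang et al. (2022), and $\xi=6.25$. The numbers below are evaluations of Theorem 6.

**A sequence of transitions.** For $A=I$, the well is a ball of radius $2.5b$ and $\mathcal I_k=I_k$.

| $k$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $\mathcal I_k(\xi)$ | 0.413 | 0.0883 | 0.0175 | 0.00051 | 0 |
| $k$ becomes optimal at $\kappa\approx$ | 0 | 1.23 | 5.65 | 23.5 | 785 |

The minimal number of jumps stops being optimal at $d\approx1.23\log(1/\eta)$.

**A reversal.** Compare this well with $A'=\operatorname{diag}(4,\frac12,\dots,\frac12)$. At $\kappa=0$ the exit exponents are $2.2$ for $A$ and $1.8$ for $A'$. For large $\kappa$ they are $3.8$ for $A$ and $6.2$ for $A'$. The well with the smaller inradius becomes far more stable.

## References

- G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. *NeurIPS*, 2022.
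- G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.
- A. Guionnet, M. Maïda. A Fourier view on the R-transform and related asymptotics of spherical integrals. *J. Funct. Anal.* 222, 2005.
- G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields* 130, 2004.
- P. Imkeller, I. Pavlyukevich. First exit times of SDEs driven by stable Lévy processes. *Stochastic Process. Appl.* 116, 2006.
- M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- N. Marshall, K. L. Xiao, A. Agarwala, E. Paquette. To clip or not to clip: the dynamics of SGD with gradient clipping in high-dimensions. arXiv:2406.11733, 2024.
- R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- T. H. Nguyen, U. Şimşekli, M. Gürbüzbalaban, G. Richard. First exit time analysis of stochastic gradient descent under heavy-tailed gradient noise. arXiv:1906.09069, 2019.
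- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- U. Şimşekli, L. Sagun, M. Gürbüzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. *ICML*, 2019.
- H. L. Smith. *Monotone Dynamical Systems*. AMS, 1995.
- X. Wang, S. Oh, C.-H. Rhee. Eliminating sharp minima from SGD with truncated heavy-tailed noise. *ICLR*, 2022. arXiv:2102.04297.
- X. Wang, C.-H. Rhee. Large deviations and metastability analysis for heavy-tailed dynamical systems. arXiv:2307.03479, 2023.
- X. Wang, C.-H. Rhee. Global dynamics of heavy-tailed SGDs in nonconvex loss landscape: characterization and control. arXiv:2510.20905, 2025.
- X. Wang, C.-H. Rhee. First-exit time analysis for truncated heavy-tailed dynamical systems. arXiv:2602.07968, 2026.
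- M. Wei, D. J. Schwab. How noise affects the Hessian spectrum in overparameterized neural networks. arXiv:1910.00195, 2019.
- Z. Zhu, J. Wu, B. Yu, L. Wu, J. Ma. The anisotropic noise in stochastic gradient descent: its behavior of escaping from sharp minima and regularization effects. *ICML*, 2019. arXiv:1803.00195.

## A Implications of the theoretical results

**Choice of threshold.** In fixed dimension the jump number of a quadratic well grows like $1/b$. In high dimension it grows like $1/b^2$, so lowering the threshold slows exploration much more than the fixed-dimensional theory suggests.

**Cost of selection.** Equation (6) below implies $\rho_i^2\ge4\int_{m_i}^{s_i}a/|a'|$ for a minimum that drains to the right. The polynomial time in Theorem 5 therefore has a high degree when the sharpness varies slowly.

**Scope.** Our noise is state-independent, and Assumption 3 excludes exactly flat directions. The exact sharpness formula is proved only for the wells in Theorem 3, and global selection only for the valleys in Section 2.3. Condition (1) concerns $D$, which for minibatch noise may be far smaller than the number of parameters.

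## B Existing analyses of exit times and sharpness

The decomposition into large jumps and small noise goes back to Imkeller and Pavlyukevich (2006). Nguyen et al. (2019) treat unclipped SGD. The perturbed flow $h_k$ and the scaling $\lambda_l$ come from Wang et al. (2022). Wang and Rhee (2026) allow state-dependent noise and obtain the joint law of exit time and location. Wang and Rhee (2025) obtain a limiting Markov chain on the widest minima. These limit theorems fix $d$, so the probability of aligning jumps enters only their prefactors.

Zhu et al. (2019) proposed the trace of the Hessian times the noise covariance as a short-time indicator of escape for diffusion approximations. Here that quantity determines the exponent of a rare exit. Noise-induced drift toward flatter parts of a valley appears in Wei and Schwab (2019) and Blanc et al. (2020). Theorems 4 and 5 show that, in our valleys, this drift is the only way out of a basin in polynomial time.

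Reduction to summary statistics is familiar from Ben Arous et al. (2022). Marshall et al. (2024) study the typical risk dynamics of clipped SGD in high dimension.

## C Proof of Theorem 1

We use two consequences of Assumption 2 throughout.

- A path that starts in $B_\rho$, follows the flow, and makes at most $k$ jumps of size at most $b$ stays in a ball of constant radius, whatever its duration.
- On balls of constant radius and bounded time intervals, $\Phi_t(x)$ is Lipschitz in $(t,x)$ with a constant bound.

Fix $K>0$, and put $N=\eta^{-K}$ and $k_0=\lceil K/(\alpha-1)\rceil$. Given constants $\delta\in(0,b)$ and $T$, call step $n$ a *jump* if $\eta R_n>\delta$. Its *size* is $b\wedge\eta R_n$. A *cluster* is a maximal run of jumps with consecutive spacings at most $T/\eta$.

A jump $n$ has *rank* $k$ if it is the $k$th in its cluster. In that case let $\hat X_n=h_k(r,t,\theta)$, where $r$, $t/\eta$ and $\theta$ are the sizes, spacings and directions of those $k$ jumps.

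The proof rests on four lemmas. The first makes no assumption on $D$.

**Lemma C.1 (approximation).** *Fix $\epsilon\in(0,c_0)$ and $\zeta>0$. Let $\hat\sigma$ be the first jump with $V(\hat X_n)>-\epsilon$. For all large $T$, and then all small $\delta$, the following hold whp:*

*(a) every jump $n\le N$ has rank at most $k_0$;*

*(b) $|X_n-\hat X_n|\le\zeta$ at every jump $n\le N\wedge\hat\sigma$;*

*(c) $X_n\in\mathcal G$ for all $n\le N$ with $n<\hat\sigma$.*

**Lemma C.2 (concentration).** *We have $\mathbb E|\Theta-G|^2\le2/D$. For constants $k,L,\epsilon$ there is a constant $c>0$ such that, for large $D$, every $L$-Lipschitz function $F$ on $(B_1)^k$ satisfies*
$$\mathbb P\big(|F(\Theta_1,\dots,\Theta_k)-\mathbb EF(\Theta_1,\dots,\Theta_k)|>\epsilon\big)\le e^{-cD}.$$

**Lemma C.3 (compactness).** *If $l=l^\sharp<\infty$, there is $\epsilon_*>0$ such that $v_k<-\epsilon_*$ for $k<l$, and $\{v_l\ge-\epsilon_*\}$ is a compact subset of $\mathcal P=(0,b]^l\times[0,\infty)^{l-1}$.*

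For a Borel set $E\subset\mathcal P$, an *$E$-pattern* is a tuple of jumps $n_1<\dots<n_l$ whose sizes and gaps $\eta(n_j-n_{j-1})$ form a point of $E$. Let $\tau_E$ be the least $n_l$ over all $E$-patterns.

**Lemma C.4 (patterns).** *Let $E$ have compact closure in $(\delta,b]^l\times[0,T)^{l-1}$ and a $\mu_l$-null boundary relative to $\mathcal P$. Then $\mathbb P(\lambda_l\tau_E>u)\to e^{-u\mu_l(E)}$.*

**Proof of Theorem 1.** Condition on $(R_n)$. For $k\le k_0$ and gaps at most $T$, the function $V(h_k)$ is Lipschitz in the directions with a constant bound. Its mean converges to $v_k$ uniformly. By (1), $Ne^{-cD}\to0$. Lemma C.2 and a union bound therefore show that, whp,
$$|V(\hat X_n)-v_k(r,t)|\le\epsilon\quad\text{at every jump }n\le N\text{ of rank }k\le k_0.\tag{2}$$

For (ii), choose $\epsilon<c_0$ with $v_k\le-2\epsilon$ for all $k\le k_0$. Then $\hat\sigma>N$ whp, and Lemma C.1(c) gives the claim.

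For (i), Lemma C.3 gives $q<\infty$. Since $v_l$ is continuous and $\mu_l$ has full support, $\sup v_l>0$ implies $q>0$.

Take $K>1+(\alpha-1)l$. Choose $\epsilon<c_0\wedge(\epsilon_*/2)$ with $\mu_l(v_l=\pm2\epsilon)=0$, which excludes only countably many values. Put $E^\pm=\{v_l\ge\pm2\epsilon\}$. Choose $\zeta$ so that Lemma C.1(b) yields $|V(X_n)-V(\hat X_n)|\le\epsilon/2$. Then choose $T$ and $\delta$ so that Lemma C.1 holds and Lemma C.4 applies to $E^+$, $E^-$ and $E^-\setminus E^+$.

Let $n_u=u/\lambda_l$. The expected number of jumps of rank $l+1$ up to time $n_u$ is $O(n_u\lambda_{l+1})=o(1)$. We work on the event that there are none, and that (2) and the conclusions of Lemma C.1 hold. Two observations follow.

- A jump $n\le n_u$ with $V(\hat X_n)>-\epsilon$ has $v_k>-2\epsilon$. It therefore has rank $l$ and completes an $E^-$-pattern.
- An $E^+$-pattern completed at $n\le n_u$ lies within one cluster, so it consists of the first $l$ jumps of that cluster. Hence $V(\hat X_n)\ge\epsilon$.

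If $\tau_{E^-}>n_u$, the first observation and Lemma C.1(c) give $\sigma>n_u$. If $\tau_{E^+}\le n_u<\tau_{E^-\setminus E^+}$, the two observations give $\hat\sigma=\tau_{E^+}$. Then $V(X_{\hat\sigma})\ge\epsilon/2$, so $\sigma\le n_u$.

By Lemma C.4, every limit point of $\mathbb P(\sigma>n_u)$ lies between
$$e^{-u\mu_l(E^-)}\qquad\text{and}\qquad e^{-u\mu_l(E^+)}+u\,\mu_l(E^-\setminus E^+).$$
Let $\epsilon\downarrow0$ and use $\mu_l(v_l=0)=0$. ∎

### C.1 Proofs of Lemmas C.1–C.4

We first control windows of $O(1/\eta)$ steps. Set $Y_{n,0}=X_n$ and
$$Y_{n,j}=\Phi_\eta(Y_{n,j-1})+\mathbf 1\{n+j\text{ is a jump}\}\,(b\wedge\eta R_{n+j})\,\Theta_{n+j}.$$

**Lemma C.5.** *Let Assumptions 1 and 2 hold, and fix constants $S,\rho,\zeta>0$. For all small $\delta$, whp the following holds for every $0\le n\le N$. The window $(n,n+S/\eta]$ contains at most $k_0$ jumps, and if $|X_n|\le\rho$, then*
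$$\max_{j\le S/\eta}|X_{n+j}-Y_{n,j}|\le\zeta.$$

*Proof.* A given window contains $k_0+1$ jumps with probability at most
$$(SH(\delta/\eta)/\eta)^{k_0+1}=\eta^{(\alpha-1)(k_0+1)+o(1)}=o(1/N).$$
Let $\gamma=(\alpha-1)/(2\alpha)$. Then $H(\eta^{\gamma-1})/\eta=\eta^{(\alpha-1)/2+o(1)}$. So the probability that a given window has $2k_0+2$ steps with $\eta R_i>\eta^\gamma$ is also $o(1/N)$.

For the remaining noise we use the Bernstein form of Pinelis (1994, Theorem 3.4). If $\xi_i$ are independent centered vectors in a Hilbert space, with $|\xi_i|\le a$ and $\sum\mathbb E|\xi_i|^2\le B$, then
$$\mathbb P\Big(\max_j\Big|\sum_{i\le j}\xi_i\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2B+2ax/3}\Big).$$
Apply this to $\xi_i=\eta R_i\Theta_i\mathbf 1\{\eta R_i\le\eta^\gamma\}$, with $a=\eta^\gamma$, $B=S\eta^\gamma\mathbb ER_1$ and $x=\delta$. The bound is $o(1/N)$. Thus whp, in every window, all partial sums of the non-jump noise have norm at most $(2k_0+2)\delta$.

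Suppose $|X_n|\le\rho$. Then $Y_{n,\cdot}$ stays in a ball of constant radius. Let $M$ bound $|\nabla f|$ and $\|\nabla^2f\|$ on the ball of radius one larger, and put $e_j=|X_{n+j}-Y_{n,j}|$. As long as the earlier errors are at most $1$:

- clipping is inactive at non-jump steps, because $\delta+\eta M\le b$;
- at a jump $i$, the increment of $X$ differs from $-\eta\nabla f(X_{i-1})+(b\wedge\eta R_i)\Theta_i$ by at most $2\eta M$, because $\varphi_b$ is 1-Lipschitz;
- $|\Phi_\eta(y)-y+\eta\nabla f(y)|\le M^2\eta^2$ along $Y_{n,\cdot}$.

Therefore
$$e_j\le\eta M\sum_{i<j}e_i+(2k_0+2)\delta+2k_0M\eta+M^2S\eta.$$
Gronwall's inequality gives $e_j\le e^{MS}\big((2k_0+2)\delta+O(\eta)\big)$. For small $\delta$ this is below $\zeta\wedge1$, which closes the induction. ∎

**Proof of Lemma C.1.** Choose a constant $\rho\ge|X_0|$ such that paths from $B_1$ with at most $k_0$ jumps stay in $B_{\rho-1}$. Let $C=\{x\in B_\rho:V(x)\le-\epsilon/2\}$. Decrease $\zeta\le1$ until $V$ varies by at most $\epsilon/2$ over distance $\zeta$ in $B_\rho$. Then $C$ contains $B_\zeta$ and $X_0$.

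*Stability, uniformly in the gaps.* The maps $\Phi_t|_C$, $t\ge0$, share a modulus of continuity that does not depend on $\eta$. Indeed, by Assumption 3 all orbits from $C$ lie in any prescribed ball about $0$ after a constant time. Before that time the flow has a constant Lipschitz bound.

Applying this modulus $k_0$ times gives a constant $\zeta_0\in(0,\zeta)$ with the following property.

> $(*)$ Let $|x|\le\zeta_0$ and $k\le k_0$, and suppose $V(h_j)\le-\epsilon$ for $j<k$. Replacing $h_1$ by $\Phi_\eta(x)+r_1\theta_1$ changes $h_k$ by at most $\zeta/2$, whatever the gaps.

The modulus applies at each stage because, inductively, both paths lie in $C$ after each of the first $k-1$ jumps.

*Choice of constants.* Take $T$ so large that $\Phi_t(C)\subset B_{\zeta_0/2}$ for $t\ge T/2$. By Assumption 3, $V\le-\epsilon'$ on all orbits from $C$. Apply Lemma C.5 with $S=(k_0+2)T$ and an accuracy $\zeta_1\le\zeta_0/2$ so small that $V<0$ within distance $\zeta_1$ of these orbits. Claim (a) follows from the bound on the number of jumps per window. Also, whp there is no jump up to time $T/\eta$.

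*Between jumps.* Suppose $X_n\in C$ and there is no jump in $(n,n']$, where $n'\le N$. Then $X_j\in\mathcal G$ for $j\in[n,n']$, and $|X_j|\le\zeta_0$ for those $j$ with $j\ge n+T/(2\eta)$. For $j\le n+2T/\eta$ this follows from Lemma C.5. For later $j$, restart the lemma every $\lceil T/\eta\rceil$ steps, using $B_{\zeta_0}\subset C$.

*Induction over jumps.* Let $n\le N\wedge\hat\sigma$ be a jump, and assume $X\in C$ at all earlier jumps. Let $n_1$ be the first jump in the cluster of $n$. The preceding paragraph gives $|X_{n_1-1}|\le\zeta_0$.

Lemma C.5 started at $n_1-1$, together with $(*)$, gives $|X_n-\hat X_n|\le\zeta_1+\zeta/2\le\zeta$. If $n<\hat\sigma$, then $X_n\in C$, and the induction continues. This proves (b), and the preceding paragraph then gives (c). ∎

**Proof of Lemma C.2.** An $L$-Lipschitz function $F$ of $(G_1,\dots,G_k)$ satisfies the Gaussian inequalities (Ledoux, 2001)
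$$\operatorname{Var}F\le L^2/D,\qquad \mathbb P(|F-\mathbb EF|>x)\le2e^{-Dx^2/(2L^2)}.$$
Hence $1-1/D\le(\mathbb E|G|)^2\le1$, and $\mathbb E|\Theta-G|^2=2-2\mathbb E|G|\le2/D$.

Also, $|G|\ge1/2$ outside an event of probability $e^{-cD}$, and then $\Theta=\varphi_1(2G)$. Apply Gaussian concentration to the $2L$-Lipschitz function $F(\varphi_1(2G_1),\dots,\varphi_1(2G_k))$. Since $F$ has bounded oscillation, the exceptional event changes its mean by $o(1)$. ∎

**Proof of Lemma C.3.** Choose $c_1\in(0,c_0/2]$ with $v_k\le-2c_1$ for $k<l$, and set $h_0=0$. By Lemma C.2, for fixed parameters, $V(h_k)\le-c_1$ whp for $0\le k<l$. Assumption 3 gives $\epsilon'>0$ such that $V\le-\epsilon'$ along the orbits of these points. Take $\epsilon_*<c_1\wedge\epsilon'$.

If $r_l=0$, then $v_l\le-\epsilon'$. If $r_j=0$ for some $j<l$, then $v_l(r,t)$ is a value of $v_{l-1}$. So the closed set $\{v_l\ge-\epsilon_*\}$ lies in $\mathcal P$.

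Suppose it is unbounded. Then it contains a sequence $(r^i,t^i)$ along which some gap $t_j^i\to\infty$, with $j\ge2$, while all later gaps stay bounded. By Assumption 3, for each $i$ we have $|\Phi_{t^i_j}(h_{j-1})|\le\epsilon_i$ whp, with constants $\epsilon_i\to0$. Replacing this point by $0$ changes $V(h_l)$ by $O(\epsilon_i)$. Hence
$$v_l(r^i,t^i)\le\sup v_{l-j+1}+O(\epsilon_i)\le-2c_1+O(\epsilon_i),$$
a contradiction. ∎

**Proof of Lemma C.4.** By regular variation, the law of $b\wedge\eta R_1$, divided by $H(1/\eta)$, converges weakly to $\nu$ on $[\delta,b]$. Counting measure on $\eta\mathbb N$, multiplied by $\eta$, converges weakly to Lebesgue measure on $[0,T]$. So the expected number of $E$-patterns starting at a given step is $(\mu_l(E)+o(1))\lambda_l$.

Divide time into blocks of $\lceil S/\eta\rceil$ steps, where $S>lT$. The expected number of patterns contained in one block lies between $S-lT$ and $S$ times $(\mu_l(E)+o(1))\lambda_l/\eta$.

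Let $Z$ count the jumps in the block. This expectation differs from the probability that the block contains a pattern by at most
$$\mathbb E\Big[\tbinom Zl\mathbf 1\{Z>l\}\Big]\le(l+1)\,\mathbb E\tbinom Z{l+1}=o(\lambda_l/\eta).$$
There are asymptotically $u\eta/(S\lambda_l)$ independent blocks before time $u/\lambda_l$. The probability that none contains a pattern therefore has its limit points in
$$\big[e^{-u\mu_l(E)},\ e^{-u\mu_l(E)(1-lT/S)}\big].$$
The expected number of patterns that straddle two blocks is at most $u\mu_l(E)lT/S+o(1)$. Let $S\to\infty$. ∎

## D Proofs for Section 2.2

**Proof of Proposition 2.** Gaussian integration by parts gives
$$\frac{d}{d\tau}\mathbb Ef(x+\sqrt\tau G)=\tfrac12\mathbb E\operatorname{tr}\big(\Sigma\nabla^2f(x+\sqrt\tau G)\big)\le s/2.$$
The gradient of $f$ grows at most linearly. By Lemma C.2, replacing $G$ by $\Theta$ therefore costs $o(1)$, uniformly for bounded $x$ and $\tau\le b^2$. The flow decreases $f$, so
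$$\mathbb Ef(h_k)\le f(0)+kb^2s/2+o(1).$$

Suppose $\sup v_k\ge0$. The function $v_k$ is continuous and is negative at $r=0$. So for each $\epsilon>0$ some parameters give $|v_k|<\epsilon$. For these, $h_k$ lies within $2\epsilon$ of $\partial\mathcal G$ whp, and hence $\liminf\mathbb Ef(h_k)\ge f(0)+\Delta-O(\epsilon)$. Letting $\epsilon\downarrow0$ gives $kb^2s/2\ge\Delta$. ∎

Theorem 3 uses the following known comparison. The argument goes back to Maurey (see Pisier, 1986); compare Hargé (2004).

**Lemma D.1.** *Let $g$ and $g'$ be standard Gaussian vectors in $\mathbb R^m$ and $\mathbb R^d$. Let $F:\mathbb R^m\to\mathbb R^d$ be $C^1$ and $L$-Lipschitz, with $\mathbb EF(g)=0$. Then $\mathbb Ef(F(g))\le\mathbb Ef(Lg')$ for every convex $f$.*

**Proof of Theorem 3.** Assumptions 2 and 3 hold with $V=f-\Delta'$ for every constant $\Delta'>0$. Pass to a subsequence along which all the limits $w_k(r,t)=\lim\mathbb Ef(h_k)$ exist. The flow is 1-Lipschitz, so by Lemma C.2 we may compute $w_k$ with $G_j$ in place of $\Theta_j$.

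We claim that
$$\mathbb Ef\big(h_k(r,t,G_1,\dots,G_k)\big)\le\mathcal S(b\sqrt k).\tag{3}$$
Equality holds when all $r_j=b$ and all $t_j=0$.

If $f=\frac12x^\top Ax$, put $\tau_j=t_{j+1}+\dots+t_k$. The left side of (3) is
$$\tfrac12\sum_jr_j^2\operatorname{tr}(Ae^{-2\tau_jA}\Sigma)\le\tfrac12kb^2\operatorname{tr}(A\Sigma).$$

If $\Sigma=I/d$, consider $F(g)=h_k(r,t,g/\sqrt d)$ on $\mathbb R^{kd}$. This map is $C^1$, and it is odd because $f$ is even. It also satisfies
$$|F(g)-F(\tilde g)|\le\frac b{\sqrt d}\sum_j|g_j-\tilde g_j|\le b\sqrt{k/d}\;|g-\tilde g|.$$
Lemma D.1 now gives (3).

The function $\mathcal S$ is nondecreasing. So (3) shows that $l^\sharp=l$ and $\sup v_l>0$ for all levels $\Delta'$ near $\Delta$. Since $\mu_l$ is $\sigma$-finite, $\mu_l(w_l=\Delta')=0$ for all but countably many $\Delta'$. Choose such levels $\Delta_-<\Delta<\Delta_+$ near $\Delta$.

The time $\sigma$ lies between the exit times at these two levels. After scaling by $\lambda_l$, both have nondegenerate exponential limits by Theorem 1. Thus every subsequence has a further subsequence along which $\lambda_l\sigma$ is tight in $(0,\infty)$, which proves tightness. ∎

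**Proof of Lemma D.1.** For a Brownian motion $B$ in $\mathbb R^m$, the Clark–Ocone formula gives
$$F(B_1)=\int_0^1Q_t\,dB_t,\qquad Q_t=\mathbb E[\nabla F(B_1)\mid B_t].$$
Here $Q_tQ_t^\top\preceq L^2I$. Let $B'$ be an independent Brownian motion in $\mathbb R^d$, and put $Z=\int_0^1(L^2I-Q_tQ_t^\top)^{1/2}dB'_t$.

By Lévy's characterization, $F(B_1)+Z\sim\mathcal N(0,L^2I)$. Since $\mathbb E[Z\mid B]=0$, conditional Jensen's inequality finishes the proof. ∎

## E Proofs for Section 2.3

Put $y=|w|^2$ and $\chi=-a'/2$. In every dimension the gradient flow projects to the same system on the half-plane $y\ge0$:
$$\dot z=-g'(z)+\chi(z)y,\qquad\dot y=-2a(z)y.\tag{4}$$
Each orbit converges to one of the finitely many equilibria, since $f$ is coercive and decreases along the flow.

Let $\Theta^{(1)}$ be the first coordinate of $\Theta$. A jump $r\Theta$ changes $(z,y)$ by
$$\Big(r\Theta^{(1)},\ 2r\langle\Theta,(0,w)\rangle+r^2\big(1-(\Theta^{(1)})^2\big)\Big).\tag{5}$$
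Suppose $w$ is bounded and independent of $\Theta$. By Lemma C.2, for each constant $\epsilon$, the vector (5) is within $\epsilon$ of $(0,r^2)$ outside an event of probability $e^{-cD}$.

Accordingly, a *planar path* is one that follows (4) and moves by $(0,r^2)$ at a jump of size $r$.

**Proof of Theorem 4.** Write $m=m_i$. Let $O$ be the basin of $(m,0)$ for (4), which is open in the half-plane. Put
$$W=\operatorname{dist}(\cdot,O)-\operatorname{dist}(\cdot,O^c),\qquad V(z,w)=W(z,|w|^2).$$
An asymptotically stable equilibrium attracts compact subsets of its basin uniformly. So Assumptions 2 and 3 hold after translating $(m,0)$ to the origin. By (5) and induction, $v_k(r,t)$ is the value of $W$ at the end of the corresponding planar path from $(m,0)$.

*Part (ii).* If $\chi(m)=0$, consider the region $\{z=m\}$. Otherwise reflect $z$ if necessary so that $\chi(m)>0$. If no saddle lies to the right of $m$, consider $\{z\ge m\}$. If $s$ is the next saddle, then $\chi$ has a zero $z_0\in(m,s)$, because $m$ does not drain and $\chi(s)\ne0$. In that case consider $\{m\le z\le z_0\}$.

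In each case the region is closed, is forward invariant under the flow and the jumps, and contains no equilibrium other than $(m,0)$. It therefore lies in $O$. Paths with $k$ jumps stay in a compact part of it, so $\sup v_k<0$ for every $k$. Theorem 1(ii) applies.

*Part (i).* After reflection, $\chi>0$ on $[m,s]$, where $s$ is the saddle to the right of $m$. The equilibrium $(s,0)$ is a hyperbolic saddle with stable direction
$$\Big(-\frac{\chi(s)}{|g''(s)|+2a(s)},\,1\Big).$$
On the branch of its stable manifold with $y>0$, we therefore have $z<s$ and $\dot z>0$ at all late times.

Follow this branch backward. While $z\ge m$, the velocity $\dot z$ stays positive. Indeed, at its last zero we would have $\ddot z=\chi\dot y<0$, which contradicts $\dot z>0$ afterwards. Since $y$ grows exponentially in backward time, the branch reaches $z=m$ in finite time. It is thus a graph $y=\Gamma(z)$ over $[m,s)$, with $\Gamma(s-)=0$ and
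$$\chi\Gamma-g'>0,\qquad\Gamma'=-\frac{2a\Gamma}{\chi\Gamma-g'}.\tag{6}$$

In the strip $m\le z<s$, define the *deficit* $e=\Gamma(z)-y$. Equations (4) and (6) give
$$\dot e=\frac{2a\,g'}{\chi\Gamma-g'}\;e.\tag{7}$$
The coefficient is nonnegative, and it is positive for $z\in(m,s)$. Orbits cannot leave the strip on the left. Two consequences follow.

- For $e_0>0$, the set $\{e\ge e_0\}$ is compact and forward invariant, and it contains no equilibrium other than $(m,0)$. It lies in $O$.
- If $e<0$ initially, then $y\ge|e|$ stays bounded below while the orbit is in the strip. Since $y\to0$, the orbit must cross into the forward invariant open set $\{z>s\}$. Its starting point is therefore not in $\overline O$.

By continuity $W=0$ on the graph. So $W$ and $-e$ have the same sign in the strip, and $\rho_i^2=\Gamma(m)<\infty$.

A jump of size $r$ lowers $e$ by $r^2$, and by (7) the flow never lowers a positive deficit. After $k<l_i$ jumps we thus have $e\ge\rho_i^2-kb^2>0$, which gives $\sup v_k<0$. On the other hand, $l_i$ simultaneous jumps of size $b$ give $e<0$. Hence $l^\sharp=l_i$ and $\sup v_{l_i}>0$.

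It remains to check the null-set condition. If $l_i=1$, then $v_1$ vanishes only at $r_1=\rho_i<b$, which is not an atom of $\nu$. If $l_i\ge2$, then $y>0$ after the first jump, so $z\in(m,s)$ at all later times. By (7), the final deficit is strictly increasing in the last gap, and it vanishes for at most one value of that gap. Fubini's theorem gives $\mu_{l_i}(v_{l_i}=0)=0$, and Theorem 1(i) applies. ∎

**Proof of Theorem 5.** Write $X_n=(z_n,w_n)$, $y_n=|w_n|^2$ and $\bar l=\max_{j<p}l_j$. Let $N$ and $k_0$ be as in Appendix C.

*Step 1: the iterates stay bounded.* Choose a constant $c_1$ above $f(X_0)$ and all critical values of $f$. Choose $c_2$ so that paths from $\{f\le c_1+1\}$ with at most $k_0$ jumps stay in $\{f\le c_2\}$. By compactness in the half-plane, there is a constant $T$ such that $\Phi_t$ maps $\{f\le c_2+1\}$ into $\{f\le c_1\}$ for $t\ge T/2$.

Apply Lemma C.5 with $S=(k_0+2)T$, with $B_\rho\supset\{f\le c_2+2\}$, and with an accuracy that changes $f$ by at most $1$. Whp there is no jump up to time $T/\eta$. Restart the lemma during jump-free stretches, as in the proof of Lemma C.1. Induction over clusters then gives $f\le c_1+1$ just before each cluster, $f\le c_2+1$ during it, and $f\le c_2+2$ between clusters. Hence whp $|X_n|\le\rho$ for all $n\le N$.

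*Step 2: planar approximation.* Fix constants $S$ and $\zeta$. The direction $\Theta_{n+j}$ is independent of $Y_{n,j-1}$, and there are only polynomially many pairs $(n,j)$. Combine Lemma C.5, (5), (1) and a union bound. For small $\delta$, whp, for every $n\le N$, the sequence $(z_{n+j},y_{n+j})_{j\le S/\eta}$ stays within $\zeta$ of the planar path from $(z_n,y_n)$ with the same jump times and sizes.

*Step 3: comparison.* The off-diagonal partial derivatives in (4) are $\chi>0$ and $4\chi y\ge0$. By Kamke's theorem, a $C^1$ system on a convex domain with nonnegative off-diagonal derivatives preserves the coordinatewise order (Smith, 1995, Chapter 3). Raising the starting point or adding jumps therefore raises a planar path. In particular, its first coordinate dominates the solution of $\dot z=-g'(z)$.

For $j<p$, the proof of Theorem 4 shows that the orbit from $(m_j,\bar lb^2)$ enters $\{z>s_j\}$ and stays there. By continuity and comparison, there are positive constants $\epsilon$ and $\tau\le T_1$ with the following property for every $j<p$. A planar path that starts with $z\ge m_j-\epsilon$ and has at least $\bar l$ jumps of size $b$ in $(0,\tau]$ satisfies $z\ge s_j+2\epsilon$ throughout $[T_1,T_1+1]$. Decrease $\epsilon$ so that also $m_{j+1}-\epsilon>s_j+\epsilon$.

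Choose $T_2$ so that solutions of $\dot z=-g'(z)$ started in $[s_{j-1}+\epsilon,\infty)$ satisfy $z\ge m_j-\epsilon/2$ from time $T_2$ on. For $j=1$, use the starting set $[-\rho,\infty)$.

Apply Step 2 with $\zeta=\epsilon/2$ and $S=T_1+3T_2+1$. Call a block of $\lfloor\tau/\eta\rfloor$ steps a *burst* if it contains at least $\bar l$ jumps of size $b$. Whp the following hold up to time $N$.

(a) If $z_n\ge s_{j-1}+\epsilon$, or if $j=1$, then $z_{n'}\ge m_j-\epsilon$ for all $n'\ge n+T_2/\eta$. This follows by restarting Step 2 every $\lceil T_2/\eta\rceil$ steps.

(b) If $j<p$, $z_n\ge m_j-\epsilon$, and a burst begins at step $n+1$, then $z_{n+\lceil T_1/\eta\rceil}\ge s_j+\epsilon$.

*Step 4: counting bursts.* Disjoint blocks are bursts independently, each with probability $\eta^{(\alpha-1)\bar l+o(1)}$. Divide $[0,\eta^{-\beta}]$ into $2p$ equal intervals. Since $\beta>1+(\alpha-1)\bar l$, whp each interval contains a burst.

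By (a), (b) and induction on $j$, we have $z_n\ge m_j-\epsilon$ from the end of interval $2j-1$ until time $N$. Take $j=p$. The set $\{z>s_{p-1}\}$ is forward invariant and contains only the equilibrium $(m_p,0)$. No orbit in it converges to $(s_{p-1},0)$, by the comparison in Step 3. It therefore lies in $\Omega_p$, which finishes the proof. ∎

## F Proof of Theorem 6

Let $U_k=\Theta_1+\dots+\Theta_k$. The first lemma shows that smaller jumps and positive gaps do not help an exit, even on the exponential scale. The second computes the cost of $k$ simultaneous jumps.

**Lemma F.1.** *For each $k$ there is a constant $C_k$ such that, for all $r,t$ and $0<\epsilon<x$,*
$$\mathbb P\big(f(h_k)\ge x\big)\le C_k\epsilon^{-1}\,\mathbb P\big(f(bU_k)\ge x-\epsilon\big).$$

**Lemma F.2.** *The function $\mathcal I_k$ is continuous on $(0,k^2\Lambda)$. For $x$ in this interval,*
$$\mathbb P(U_k^\top AU_k\ge x)=e^{-d\,\mathcal I_k(x)+o(d)}.$$

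**Proof of Theorem 6.** Take $K>\beta(\kappa)+1$ and a small $\epsilon>0$. Apply Lemma C.1 twice, with the same $T$ and $\delta$.

With $V=f-\Delta$, it shows that whp $\sigma\ge\hat\sigma\wedge N$. The choice $V\equiv-1$ also satisfies Assumption 3, because the flow contracts globally. With this choice the lemma shows that whp $|f(X_n)-f(\hat X_n)|\le\epsilon$ at every jump $n\le N$.

*Lower bound.* A given step is a jump of rank $k$ with probability at most
$$H(\delta/\eta)\big(TH(\delta/\eta)/\eta\big)^{k-1}=\eta^{1+(\alpha-1)k+o(1)}.$$
Condition on $(R_n)$, and consider the event $f(\hat X_n)>\Delta-\epsilon$ at such a jump. If $k<l^*$, it is impossible for small $\epsilon$ and $\eta$, because $k^2\Lambda<\xi$. If $k\ge l^*$, Lemmas F.1 and F.2 bound its conditional probability by $\eta^{\kappa\mathcal I_k(\xi-4\epsilon/b^2)+o(1)}$.

Fix $\beta'<\beta(\kappa)$. Sum over $k\le k_0$ and $n\le\eta^{-\beta'}$, and take $\epsilon$ small. By continuity of $\mathcal I_k$, we get $\sigma>\eta^{-\beta'}$ whp.

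*Upper bound.* Let $k$ attain the minimum in $\beta(\kappa)$. Choose a constant $\tau\in(0,1/2)$ such that $|f(h_k)-f(bU_k)|\le\epsilon$ whenever all sizes equal $b$ and the gaps sum to at most $\tau$.

Divide time into blocks of $\lceil(T+2)/\eta\rceil$ steps. Call a block successful if:

- its first $\lceil(T+1)/\eta\rceil$ steps contain no jump;
- the next $\lfloor\tau/\eta\rfloor$ steps contain exactly $k$ jumps, all of size $b$;
- their directions satisfy $f(bU_k)\ge\Delta+2\epsilon$.

These $k$ jumps start a cluster, so $f(\hat X_n)\ge\Delta+\epsilon$ at the last of them. Whp, a successful block before time $N$ therefore forces an exit.

Blocks succeed independently, with probability $\eta^{(\alpha-1)k+\kappa\mathcal I_k(\xi+4\epsilon/b^2)+o(1)}$. For $\beta'\in(\beta(\kappa),K)$ and small $\epsilon$, whp one succeeds before time $\eta^{-\beta'}$. ∎

**Proof of Lemma F.1.** We have $h_k=b\sum_jL_j\Theta_j$, where $L_j=(r_j/b)e^{-(t_{j+1}+\dots+t_k)A}$. Each $L_j$ is symmetric with spectrum in $[0,1]$. It is therefore the mean of a random orthogonal matrix $O_j$ that is diagonal, with entries $\pm1$, in an eigenbasis of $A$. Take the $O_j$ independent of the directions.

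The sum $\sum_jO_j\Theta_j$ has the law of $U_k$. Jensen's inequality for the convex function $(f-x+\epsilon)_+$ gives
$$\epsilon\,\mathbb P(f(h_k)\ge x)\le\mathbb E\big(f(h_k)-x+\epsilon\big)_+\le\mathbb E\big(f(bU_k)-x+\epsilon\big)_+.$$
Finally, $f(bU_k)$ is bounded by a constant. ∎

**Proof of Lemma F.2.** By rotation invariance, $U_k^\top AU_k$ has the law of $|U_k|^2\,\Theta^\top A\Theta$, with independent factors. We treat the factors separately.

*The length.* For $d\ge k\ge2$, the Gram matrix $Q$ of $\Theta_1,\dots,\Theta_k$ has density proportional to $(\det Q)^{(d-k-1)/2}$ on the $k\times k$ correlation matrices (Muirhead, 1982, Section 5.1). Also $|U_k|^2=\mathbf 1^\top Q\mathbf 1$.

By concavity of $\log\det$ and permutation symmetry, the maximum of $\det Q$ subject to $\mathbf 1^\top Q\mathbf 1\ge y$ is attained when all off-diagonal entries are equal. For $y\le k$ the maximizer is the identity. For $k<y<k^2$ it has eigenvalue $y/k$ once, and eigenvalue $(k^2-y)/(k(k-1))$ with multiplicity $k-1$. Laplace's method gives
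$$\mathbb P(|U_k|^2\ge y)=e^{-dI_k(y)+o(d)},\qquad 0\le y<k^2.\tag{8}$$
For $k=1$ this is trivial.

*The direction.* We show that
$$\mathbb P(\Theta^\top A\Theta\ge s)=e^{-dJ(s)+o(d)},\qquad 0\le s<\Lambda.\tag{9}$$
Estimates of this type are known from rank-one spherical integrals (Guionnet and Maïda, 2005). We include a short proof that covers outliers.

Let $\Lambda_1\ge\dots\ge\Lambda_d$ be the eigenvalues of $A$. The probability in (9) equals $\mathbb P(\sum_i(\Lambda_i-s)g_i^2\ge0)$, where the $g_i$ are iid standard normal. Put $\bar\theta=1/(\Lambda-s)$, and for $0\le\theta<\bar\theta$ define
$$\psi(\theta)=\tfrac12\int\log\big(1-\theta(x-s)\big)\,\pi(dx),\qquad m(\theta)=-2\psi'(\theta).$$
Then $J(s)=\sup\psi$, and Chernoff's bound gives the upper estimate. If $s<\bar\Lambda$, the probability tends to one, and $J(s)=0$ by Jensen's inequality.

Now let $s\ge\bar\Lambda$, so that $m(0)\le0$. Take any $\theta$ with $m=m(\theta)\le0$. Tilt the law of $Z=\sum_{i\ge2}(\Lambda_i-s)g_i^2$ by $e^{\theta Z/2}$. Under the tilted law, $Z/d\to m$ in probability. Hence, for $\epsilon>0$,
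$$\mathbb P\big(Z\ge d(m-\epsilon)\big)\ge e^{-d[\psi(\theta)+\theta(m+\epsilon)/2]-o(d)}.$$
Independently, $(\Lambda_1-s)g_1^2\ge d(\epsilon-m)$ with probability $e^{-d\bar\theta(\epsilon-m)/2+o(d)}$. Multiplying these and letting $\epsilon\downarrow0$ bounds the decay rate from above by
$$J(s)+\tfrac12|m(\theta)|(\bar\theta-\theta).$$
The function $m$ is continuous and nondecreasing. Either it has a zero, or $|m|\le|m(0)|$ throughout and we may let $\theta\uparrow\bar\theta$. In both cases the second term can be made arbitrarily small. This proves (9).

*Combining the factors.* The definition of $J$ gives
$$0\le J(s')-J(s)\le\tfrac12\log\frac{\Lambda-s}{\Lambda-s'}\qquad(s<s'<\Lambda).$$
So $I_k$ and $J$ are both continuous and nondecreasing. They extend continuously to $[0,k^2]$ and $[0,\Lambda]$, with values in $[0,\infty]$. Then $\mathcal I_k(x)$ is the minimum of a continuous function over the interval $[x/\Lambda,k^2]$, and it is continuous in $x$.

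For the lower estimate, multiply (8) at $y$ by (9) at $x/y$, and optimize over $y$.

For the upper estimate, fix $x'\in(0,x)$. For small $\epsilon$, the compact set
$$\{(y,s)\in[0,k^2]\times[0,\Lambda+\epsilon]:ys\ge x\}$$
is covered by the open quadrants $\{y>y_0,\ s>x'/y_0\}$ with $x'/\Lambda<y_0<k^2$. Take a finite subcover. By (8) and (9), the probability is at most $e^{-d\mathcal I_k(x')+o(d)}$. Let $x'\uparrow x$. ∎
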